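# A Short Proof of the Local Convergence Theorems for Sequential Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider an equality constrained problem with $C^2$ data near a Kuhn-Tucker point $x_*$ at which the constraint gradients are independent. The SQP step $s$ at $x$ and the error $x-x_*$ are tied by one exact linear equation, $Gs=-H(x-x_*)$, in which $H$ does not depend on the Hessian approximation. If the reduced Hessian at $x_*$ is nonsingular, this equation can be solved for the error. For convergent iterates with unit stepsizes, a few lines then give the Boggs-Tolle-Wang characterization of Q-superlinear convergence and, for bounded Hessian approximations, Powell's criterion for 2-step Q-superlinear convergence. Neither Lipschitz continuous Hessians nor a bound on the inverses of the reduced approximations is needed. Solving the same equation for the step gives the two stability theorems of Stoer and Tapia.

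Subject classification: AMS: 90C55, 65K05.

## 1. Introduction

This note deals with the local behaviour of sequential quadratic programming (SQP) methods for the problem

$$(P)\qquad \min f(x)\quad\text{subject to}\quad g(x)=0,$$

where $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$. Write $J(x)$ for the Jacobian of $g$, $L(x,u):=f(x)+u^Tg(x)$ for the Lagrangian, and $W(x,u)$ for its Hessian in $x$. Throughout, $x_*$ is a Kuhn-Tucker point at which the following holds:

(A)
1. $f,g\in C^2(\mathbf R^n)$.
2. $\operatorname{rank}J(x_*)=m$.
3. $g(x_*)=0$ and $\nabla_xL(x_*,u_*)=0$ for some $u_*\in\mathbf R^m$.

Put $W_*:=W(x_*,u_*)$, and let the columns of $Z_*$ be an orthonormal basis of the nullspace of $J(x_*)$. Three conditions on the reduced Hessian will occur:

$$Z_*^TW_*Z_*\ \text{ is positive definite},\tag{1.1}$$

$$Z_*^TW_*Z_*\ \text{ is positive semidefinite},\tag{1.2}$$

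$$Z_*^TW_*Z_*\ \text{ is nonsingular}.\tag{1.3}$$

The first two are the *second order sufficient* and *necessary conditions*. Clearly (1.1) implies (1.3).

An SQP method (Han [5], Powell [8]) uses $n\times n$ matrices $B_k$ and stepsizes $\lambda_k>0$ to form

$$x_{k+1}:=x_k+\lambda_ks_k,\tag{1.4}$$

where $s_k$, together with some $v_k$, solves the Kuhn-Tucker equations of the quadratic subproblem,

$$Bs+J(x)^Tv=-\nabla f(x),\qquad J(x)s=-g(x),\tag{1.5}$$

for $x=x_k$, $B=B_k$.

Stoer and Tapia [10] prove four theorems about this iteration, and we keep their numbering. The principal ones are Theorem 3, the characterization of Q-superlinear convergence due to Boggs, Tolle and Wang [1], and Theorem 4, the criterion of Powell [8] for 2-step Q-superlinear convergence. Theorems 1 and 2 concern attraction and repulsion for constant $B_k$ and $\lambda_k$. The analysis in [10] rests on a differentiable nullspace basis, on Lipschitz estimates for the derivative of the step that are uniform in $B_k$, and on the theorem of Dennis and Moré [3].

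We use none of these tools. Our starting point is that expressing the step through the error requires inverting a matrix that contains $B_k$, whereas expressing the error through the step does not. This leads to the following results under (A).

Let $\lambda_k\equiv1$ and $x_k\to x_*$. Then the Boggs-Tolle-Wang condition is necessary for Q-superlinear convergence, and under (1.3) it is sufficient. Both facts are read off from one formula. (Condition (1.3) is used in the proof of Theorem 3 in [10] but is missing from its statement. We show by an example that it cannot be omitted.)

If, in addition to (1.3), the $B_k$ are bounded, the same formula shows that Powell's condition gives 2-step Q-superlinear convergence. The usual uniform estimate for the solutions of the subproblems drops out of the proof, and with it the hypothesis that the reduced matrices $B_k$ have bounded inverses.

Theorems 1 and 2 are obtained along the way. The Lipschitz condition on the Hessians assumed in [10] is not needed anywhere. Other known proofs are compared with ours after Theorems 3 and 4.

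## 2. An Equation for the Step and the Error

Let $U$ be an open ball about $x_*$ on which $J$ has rank $m$. On $U$ the matrices

$$J^+:=J^T(JJ^T)^{-1},\qquad Q:=J^+J,\qquad P:=I-Q$$

are continuous functions of $x$. Here $P$ and $Q$ are the orthogonal projections onto the nullspace of $J$ and the range of $J^T$, respectively. With the mean values

$$\bar W(x):=\int_0^1W\big(x_*+t(x-x_*),u_*\big)\,dt,\qquad \bar J(x):=\int_0^1J\big(x_*+t(x-x_*)\big)\,dt,$$

assumption (A) gives

$$\nabla_xL(x,u_*)=\bar W(x)(x-x_*),\qquad g(x)=\bar J(x)(x-x_*).\tag{2.1}$$

Define

$$G(x;B):=P(x)B+Q(x),\qquad H(x):=P(x)\bar W(x)+J^+(x)\bar J(x).$$

Both matrices are continuous in $x\in U$, and

$$H(x_*)=G(x_*;W_*).\tag{2.2}$$

**Lemma 1.** *Assume (A), and let $B$ be any $n\times n$ matrix.*

*a) For $x\in U$, a vector $s$ satisfies (1.5) with some $v$ if and only if*

$$G(x;B)\,s=-H(x)(x-x_*).\tag{2.3}$$

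*b) If $Z_*^TBZ_*$ is nonsingular, so is $G(x_*;B)$. In particular, $H(x_*)$ is nonsingular under (1.3).*

**Proof:** a) The first equation of (1.5) is solvable for $v$ iff $P(Bs+\nabla f)=0$. The second holds iff $J^+(Js+g)=0$, because $JJ^+=I$. These two vectors are orthogonal, so both vanish iff their sum

$$G(x;B)s+P\nabla f+J^+g$$

does. Since $PJ^T=0$, we have $P\nabla f=P\nabla_xL(x,u_*)$, and (2.1) turns $P\nabla f+J^+g$ into $H(x)(x-x_*)$.

b) Let $G(x_*;B)d=0$. By orthogonality, $Q(x_*)d=0$ and $P(x_*)Bd=0$. Thus $d=Z_*y$ with $Z_*^TBZ_*y=0$, and so $d=0$. The last assertion follows from (2.2). ∎

## 3. Analysis of the Local Convergence

We first solve (2.3) for the step. (This yields Theorems 1 and 2, on which Theorems 3 and 4 do not depend.) Let $\lambda_k\equiv\lambda$ and $B_k\equiv B=B^T$, with $C:=Z_*^TBZ_*$ positive definite. By Lemma 1 the step exists and is unique for $x$ near $x_*$, and the method reads $x_{k+1}=\Phi(x_k)$ with

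$$\Phi(x)-x_*=T(x)(x-x_*),\qquad T(x):=I-\lambda\,G(x;B)^{-1}H(x).\tag{3.1}$$

As $T$ is continuous, $D\Phi(x_*)=T(x_*)$. By (2.2) the eigenvalues of this matrix are the numbers $1-\lambda\mu$ for which $G(x_*;W_*)d=\mu\,G(x_*;B)d$ has a complex solution $d\ne0$. This equation splits into

$$P(x_*)(W_*-\mu B)d=0,\qquad(1-\mu)\,Q(x_*)d=0.$$

Hence a number $\mu\neq1$ occurs iff $Z_*^TW_*Z_*-\mu C$ is singular, that is, iff $\mu$ is an eigenvalue of the symmetric matrix $S:=C^{-1/2}Z_*^TW_*Z_*C^{-1/2}$.

Under (1.1), $S$ is positive definite, so every $\mu$ is positive. The spectral radius of $T(x_*)$ is then below $1$ for $0<\lambda\le\bar\lambda:=1/\max\mu$. We finish as in Ostrowski's attraction theorem (see [7]). A matrix with spectral radius below $1$ has norm below $1$ in a suitable operator norm, and in this norm $\|T(x)\|\le q<1$ near $x_*$. With (3.1) this proves

**Theorem 1.** *Assume (A) and (1.1), and let $B=B^T$ with $Z_*^TBZ_*$ positive definite. There is a $\bar\lambda>0$ with the following property. If $0<\lambda\le\bar\lambda$ and $x_0$ is close enough to $x_*$, then the iterates (1.4), (1.5) with $B_k\equiv B$, $\lambda_k\equiv\lambda$ are well defined and converge at least linearly to $x_*$.*

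If (1.2) fails, then $S$ has an eigenvalue $\mu<0$, and $1-\lambda\mu>1$. This proves

**Theorem 2.** *Assume that (A) holds and (1.2) fails, and let $B=B^T$ with $Z_*^TBZ_*$ positive definite. For every $\lambda>0$ the fixed point $x_*$ of $\Phi$ is repulsive in the sense used in [10]: the spectral radius of $D\Phi(x_*)$ exceeds $1$.*

We come to the main results, for which we solve (2.3) for the error. From now on $\lambda_k\equiv1$, the $B_k$ are arbitrary, and $x_k\to x_*$. Only large $k$ matter, so we may suppose $x_k\in U$. Put

$$e_k:=x_k-x_*,\qquad P_k:=P(x_k),\qquad H_k:=H(x_k).$$

Norms are Euclidean. We write $a_k=O(b_k)$ if $\|a_k\|\le c\|b_k\|$ holds eventually for some $c>0$, and $a_k=o(b_k)$ if it holds eventually for each $c>0$. This agrees with the usual formulation by quotients whenever these are defined.

Since $e_{k+1}=e_k+s_k$, equation (2.3) says

$$H_ke_{k+1}=\big(H_k-G(x_k;B_k)\big)s_k=\big(H_k-G(x_k;W_*)\big)s_k-P_k(B_k-W_*)s_k.$$

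By (2.2), $H_k-G(x_k;W_*)\to0$. Therefore

$$H_ke_{k+1}=-P_k(B_k-W_*)s_k+o(s_k).\tag{3.2}$$

Moreover $H_k\to H(x_*)$. So the $H_k$ are bounded, and under (1.3) their inverses exist and are bounded for large $k$, by Lemma 1b).

**Theorem 3.** *Assume (A), and let the iterates (1.4), (1.5) with $\lambda_k\equiv1$ converge to $x_*$. If the convergence is Q-superlinear,*

$$e_{k+1}=o(e_k),\tag{3.3}$$

*then*

$$P_k(B_k-W_*)s_k=o(s_k).\tag{3.4}$$

*Under (1.3), and in particular under (1.1), conditions (3.3) and (3.4) are equivalent.*

**Remarks:** 1. If the columns of $Z_k$ are any orthonormal basis of the nullspace of $J(x_k)$, then $\|Z_k^Tw\|=\|P_kw\|$ for all $w$. So (3.4) is the condition $Z_k^T(B_k-W_*)s_k=o(s_k)$ of [10].

2. Without (1.3) the equivalence is false. Take $x=(\xi,\eta)$, $f=\xi^4$ and $g=\eta$, so that $x_*=0$ and $W_*=0$. With $\xi_k:=(2/3)^k$, the positive definite matrices $B_k=\operatorname{diag}(12\xi_k^2,1)$ generate $x_k=(\xi_k,0)$, which converges only linearly. Yet $\|P_k(B_k-W_*)s_k\|/\|s_k\|=12\xi_k^2\to0$, and all hypotheses printed in Theorem 3 of [10] hold. The omission there is only one of wording. The introduction of [10] announces the result under (1.1), and the proof applies the Dennis-Moré theorem, whose hypothesis of a nonsingular Jacobian is in this case exactly (1.3).

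**Proof:** We have $\big|\,\|s_k\|-\|e_k\|\,\big|\le\|e_{k+1}\|$. So if $\|e_{k+1}\|$ is at most $\varepsilon<1$ times one of the numbers $\|s_k\|,\|e_k\|$, it is at most $\varepsilon/(1-\varepsilon)$ times the other. Thus (3.3) means $e_{k+1}=o(s_k)$. By (3.2), condition (3.4) means $H_ke_{k+1}=o(s_k)$. The first relation implies the second because the $H_k$ are bounded. Under (1.3) the second implies the first because the $H_k^{-1}$ are bounded. ∎

(The ingredients are classical. Removing the multiplier by a projection goes back at least to [1], the comparison of $\|s_k\|$ with $\|e_k\|$ is from [3], and mean value matrices are standard [7]. Nocedal and Overton [6], like [10], apply [3] to a function built from a differentiable nullspace basis. The short derivation of Stoer and Tapia [9] avoids such a basis, and direct proofs by expansion can be found in the books [2] and [11]. Closest to (3.2) is the argument of Fernández, Izmailov and Solodov [4], a recent version of which is given by Wu, Wang and Hu [12, Section 4.1]. It also works with a remainder $o(s_k)$, and it covers inequalities and dependent constraints. It requires convergent multipliers, an estimate of the residual at the new iterate, and a separately proved error bound. In the present setting (3.2) replaces both estimates, and the multipliers never enter. Compared with the best direct proofs, the saving for Theorem 3 alone is modest. The larger gain is that (3.2) also contains Powell's theorem.)

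**Theorem 4.** *Assume (A) and (1.3), the latter being true in particular under (1.1). Let the iterates (1.4), (1.5) with $\lambda_k\equiv1$ converge to $x_*$. If the $B_k$ are bounded and*

$$P_k(B_k-W_*)P_ks_k=o(s_k),\tag{3.5}$$

*then the convergence is 2-step Q-superlinear: $e_{k+1}=o(e_{k-1})$.*

**Proof:** The second equation of (1.5) gives $s_k=P_ks_k-J^+(x_k)g(x_k)$. Insert this into the first term on the right of (3.2). By (3.5) and the boundedness of $B_k$, $J^+(x_k)$ and $H_k^{-1}$,

$$e_{k+1}=o(s_k)+O\big(g(x_k)\big).\tag{3.6}$$

We estimate $g(x_k)$ in two ways. First, $g(x_k)=O(e_k)$ by (2.1), so that

$$s_k=e_{k+1}-e_k=o(s_k)+O(e_k).$$

Hence $s_k=O(e_k)$ and $e_{k+1}=O(e_k)$, and therefore both $s_{k-1}$ and $s_k$ are $O(e_{k-1})$. Second, by (1.5) and Taylor's theorem,

$$g(x_k)=g(x_{k-1}+s_{k-1})-g(x_{k-1})-J(x_{k-1})s_{k-1}=o(s_{k-1}).$$

Now (3.6) gives $e_{k+1}=o(s_k)+o(s_{k-1})=o(e_{k-1})$. ∎

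(The idea that the normal part of a step is small because the preceding step satisfied the linearized constraints is Powell's [8]. His theorem, as stated in [10], assumes in addition that the matrices $(Z_k^TB_kZ_k)^{-1}$ exist and are bounded. The proofs known to us use such a bound to estimate the solutions of the subproblems uniformly in $k$, and in this way obtain $s_k=O(e_k)$ before the main argument starts. In [10] this is part of the work of Lemmas 1 and 2 of that paper. Above, $s_k=O(e_k)$ is a consequence of (3.6) itself, so that stage and its hypothesis are both unnecessary.)
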